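# Memoryless cooperation-trap strategies for Rock-Paper-Scissors games with many actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the iterated Rock-Paper-Scissors game with win payoff $a>1$, tie payoff 1 and loss payoff 0, committing to a fixed mixed strategy is useless when $a$ is near 2. When it does help, the best-responding opponent gains more than the committed player. We determine how far these shortcomings can be removed in balanced games, where each of $n$ actions beats exactly half of the others. Every such game has a threshold $a_c\in(2,\infty]$ such that, for $a\ne2$, a memoryless strategy can enforce the fair and maximal payoff exactly when $a>a_c$. The ordinary game has $a_c=\infty$, but as $n\to\infty$ almost all balanced games have $a_c-2=O(n^{-1/2}\log^2 n)$. A lower bound and a matching construction show that the smallest possible value of $a_c-2$ is $n^{-n/4}e^{o(n)}$.

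## I. INTRODUCTION

A Nash equilibrium (NE) describes players who each take the other's strategy as given [1]. A player who can bind herself in advance is in a different position, because she chooses the problem that her opponent has to solve [2]. Bi and Zhou [3] used this idea to promote cooperation in the iterated Rock-Paper-Scissors (RPS) game with win payoff $a$. They called such a commitment a cooperation-trap (CT) strategy.

Their simplest CT strategies are memoryless and have two shortcomings. They cannot beat the NE payoff for $1.366\lesssim a\lesssim3.732$, and they always favor the opponent. Bi and Zhou repaired both defects with punishments whose length diverges as $1/|a-2|$, and Zhou [4] later shortened these by a constant factor for $a>2$. Punishment, however, requires monitoring, and it deters only an opponent who cares about future rounds.

In this paper we ask how far the memoryless result itself can be improved. We keep the payoffs and the balance of RPS but allow $n$ actions, so that dominance forms a regular tournament [5]. We find the exact conditions for a memoryless trap to be profitable, perfectly fair or extortionate. The three-action game turns out to be exceptional: at any fixed $a>2$, almost every large balanced game admits a perfect trap with no memory. We also determine, up to a factor $e^{o(n)}$, how close to $a=2$ this can hold.

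Traps built from conditional responses go back to Grofman and Pool [6], and extortion to Press and Dyson [7]. An optimal one-round commitment in a given game can be computed by linear programming [8]. To our knowledge, the thresholds studied here have not been determined for $n>3$. On the combinatorial side, Fisher and Ryan [9] bounded the denominators of equilibrium probabilities in zero-sum tournament games by roughly $n^{n/4}$, and our lower bound is a determinant estimate of that kind. Håstad [10] and Alon and Vu [11] showed that general sign matrices can be about as ill-conditioned as Hadamard's inequality allows. We need an analogue for skew-symmetric matrices with zero row sums, and obtain it by a different construction.

## II. THE BALANCED ROCK-PAPER-SCISSORS GAME

Players X and Y repeatedly choose among $n=2m+1\ge3$ actions. Put $M_{ij}=1$ if $i$ beats $j$, $M_{ij}=-1$ if $j$ beats $i$, and $M_{ii}=0$. The game is *balanced* if $M\mathbf 1=0$, where $\mathbf 1$ is the all-one vector. A win pays $a>1$, a tie 1 and a loss 0, so the payoff of $i$ against $j$ is

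$$\frac a2\,(1+M_{ij}-\kappa\delta_{ij}),\qquad \kappa\equiv1-\frac2a\in(-1,1).\tag{1}$$

Our benchmark is the uniform NE, whose expected payoff per round (EPR) is $g_0=\frac a2(1-\kappa/n)$. The largest EPR that both players can have is $\max(1,a/2)$.

The Pfaffian of a tournament matrix of even order is a sum of an odd number of signs, so it is odd. Hence the kernel of $M$ is spanned by $\mathbf 1$. The other eigenvalues are $\pm \mathrm i\sigma_1,\dots,\pm \mathrm i\sigma_m$, with $\sum_l\sigma_l^2=nm$. We write $\sigma>0$ for the smallest $\sigma_l$. Unmarked norms are Euclidean or operator norms, and $e_j$ is the $j$-th unit vector.

### A. Memoryless cooperation-trap strategies

Player X announces a probability vector $p$ and draws her action from it independently in every round. Player Y cannot influence her, so he uses one-round best responses. If he chooses $i$, the two EPRs are

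$$g_x=\frac a2\,[1-(Mp)_i-\kappa p_i],\qquad g_y=\frac a2\,[1+(Mp)_i-\kappa p_i].\tag{2}$$

We call $p$ *profitable* if $g_x>g_0$, *extortionate* if $g_x>g_y$, and *perfect* if $g_x=g_y=\max(1,a/2)$. Each condition must hold for every best response, so no favorable tie-breaking is assumed.

All three properties are governed by one matrix and its smallest entry:

$$Q(\kappa)=\kappa(\kappa I-M)^{-1},\qquad \mu(\kappa)=n\min_{i,j}Q_{ij}(\kappa)\qquad(\kappa\neq0).\tag{3}$$

**Result 1.** *In every balanced game there are unique positive numbers $\kappa_0,\kappa_c$ with $\mu(\kappa_0)=1/2$ and $\mu(\kappa_c)=0$. They have the following properties.*

*(1) A profitable strategy exists if and only if $|\kappa|>\kappa_0$.*

*(2) An extortionate strategy exists if and only if $|\kappa|>\kappa_c$.*

*(3) For $a\ne2$, a perfect strategy exists if and only if $a>a_c\equiv2/(1-\kappa_c)$. A single strategy works for all such $a$.*

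*(4) $\sigma/(2n)<\kappa_0<1/2$ and $\kappa_0<\kappa_c\le\min\{1,\sigma\cot(\pi/n)\}$.*

In particular, commitment always helps when $a\le4/3$ or $a\ge4$. These constants cannot be improved. The Paley tournament of prime order $n\equiv3\pmod 4$ satisfies $M^2=\mathbf 1\mathbf 1^T-nI$, which gives

$$Q=\frac{\mathbf 1\mathbf 1^T+\kappa^2I+\kappa M}{n+\kappa^2},\qquad \mu=\frac{n(1-|\kappa|)}{n+\kappa^2}.$$

For these games $a_c=\infty$, and $\kappa_0\to1/2$ as $n\to\infty$. At $n=3$ we get $\kappa_0=2\sqrt3-3$, which is the interval $[(1+\sqrt3)/2,\,2+\sqrt3]$ of Ref. [3].

For an example with finite $a_c$, let each player submit two RPS throws at once, the second being used only if the first throws tie. This is a balanced game with nine actions. Let X give weights $0,12,18$ to $RR,RP,RS$, weight 11 to each action beginning with $P$, and weight 9 to each action beginning with $S$. The weights sum to 90. In units of $1/90$, Y earns $45a$ from $RR$, and one of

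$$27a+12,\quad 39a+18,\quad 41a+11,\quad 42a+9$$

from every other action. For all $a>3$ he strictly prefers $RR$, and both players receive $a/2$.

We now prove Result 1.

*Properties of $Q$.* Its rows and columns sum to one, $Q(-\kappa)=Q(\kappa)^T$, and

$$Q+Q^T=2Q^TQ,\qquad MQ=\kappa(Q-I).\tag{4}$$

Since $Q$ is invertible and fixes $\mathbf 1$ on both sides, no row or column is constant. Thus $Q_{jj}=\|Qe_j\|^2>1/n$, and the smallest entry is off the diagonal. If $Q$ is entrywise nonnegative, it is irreducible. Indeed, a reducible doubly stochastic matrix has two independent fixed vectors, whereas the fixed vectors of $Q$ form the kernel of $M$.

*The thresholds.* Let $0<\kappa<\kappa'$ and $\theta=\kappa/\kappa'$, and suppose $Q'=Q(\kappa')\ge0$. The identity $\theta Q^{-1}=Q'^{-1}-(1-\theta)I$ gives

$$Q=Q'\sum_{t\ge0}\theta(1-\theta)^tQ'^{\,t}.$$

The sum is doubly stochastic with positive entries. Each entry of $Q$ is therefore an average, with positive weights, of a nonconstant row of $Q'$. Hence $\mu(\kappa)>\mu(\kappa')$.

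Next, $\|Q-\mathbf 1\mathbf 1^T/n\|=\kappa/\sqrt{\kappa^2+\sigma^2}$, so $\mu(\kappa)>1-n\kappa/\sigma$.

For an upper bound take $0<\kappa\le1$. By convexity, $\operatorname{tr}Q\ge1+(n-1)\kappa^2/(\kappa^2+n)$, so some $j$ has $1-Q_{jj}\le(n-1)/(n+\kappa^2)$. The $(j,j)$ entry of $MQ=\kappa(Q-I)$, together with the column sum, gives

$$\sum_{l:\ j\text{ beats }l}Q_{lj}=\tfrac12(1-\kappa)(1-Q_{jj}).$$

There are $(n-1)/2$ terms, so $\mu(\kappa)\le n(1-\kappa)/(n+\kappa^2)$. In particular $\mu(1/2)<1/2$ and $\mu(1)\le0$.

By continuity, $\mu$ decreases strictly from 1 to 0 on an interval $(0,\kappa_c]$ and is negative beyond it. This gives both thresholds and all of (4) except the cotangent bound. For that bound we use the Dmitriev–Dynkin inequality [12]: every eigenvalue $\omega$ of an $n\times n$ stochastic matrix satisfies $\operatorname{Re}\omega+|\operatorname{Im}\omega|\tan(\pi/n)\le1$. Applied to the eigenvalue $\kappa_c/(\kappa_c-\mathrm i\sigma)$ of $Q(\kappa_c)$, it gives $\kappa_c\le\sigma\cot(\pi/n)$.

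*The payoffs.* At $a=2$ the game is constant-sum and $g_x\le g_0\le g_y$. Now let $a\ne2$. The vector $U=(M-\kappa I)p$ has mean $-\kappa/n$. Put $\gamma=\max_iU_i+\kappa/n\ge0$. If $\gamma=0$, then $p$ is uniform and both players get $g_0$. Otherwise $U=(\gamma-\kappa/n)\mathbf 1-n\gamma s$ for a probability vector $s$ whose zeros are Y's best responses. Solving for $p$ gives

$$p=\frac{\mathbf 1}{n}+\frac\gamma\kappa\,(nQs-\mathbf 1).$$

Conversely, every probability vector $s$ with a zero entry arises in this way when $\gamma>0$ is small enough. For a best response $i$, Eq. (2) becomes

$$g_y-g_0=\frac{a\gamma}2,\qquad \frac{g_x-g_0}{g_y-g_0}=1-2n(Qs)_i\le1-2\mu.\tag{5}$$

Choose $i\ne j$ with $Q_{ij}=\mu/n$, and take $s$ close to $e_j$ with its only zero at $i$. Then the best response is unique and the ratio is arbitrarily close to $1-2\mu$. Since $\mu$ is even, (1) and (2) follow.

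It remains to prove (3). For $a<2$, a perfect outcome requires a tie with certainty. Then $p$ is pure and Y would rather win, so no perfect strategy exists. For $a>2$, Eq. (5) shows that perfection requires $(Qs)_i=0$ at every zero $i$ of $s$. If $\kappa\le\kappa_c$, this is impossible because $Q$ is nonnegative and irreducible.

If $\kappa>\kappa_c$, let $p=Q(\kappa_c)e_j$ be a column containing a zero. It is a probability vector with $p_j>0$, and

$$U=-\kappa_ce_j-(\kappa-\kappa_c)p.$$

The best responses are exactly the actions with $p_i=0$. They satisfy $(Mp)_i=0$ and give both players $a/2$. This completes the proof.

### B. Cooperation-trap strategies in typical games

The Paley games, including ordinary RPS, have no perfect memoryless trap at any $a\ne2$. A typical large game behaves very differently.

**Result 2.** *Choose a game uniformly among the labelled regular tournaments of odd order $n$. With probability tending to one as $n\to\infty$,*

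$$\kappa_c\le n^{-1/2}\log^2n .$$

Thus at any fixed $a>2$, almost all balanced games admit a perfect memoryless trap. At any fixed $a\ne2$, almost all admit an extortionate one.

Set $\kappa=n^{-1/2}\log^2n$. We must show that $Q(\kappa)\ge0$ is unlikely. Nonnegativity will force all entries of $Q$ to be small, and the randomness at three actions will contradict this. In this subsection $c,C$ are positive absolute constants that may change from line to line. We write $\mathbb P$ for the uniform measure on all tournaments and $\mathbb P_b$ for that on balanced ones.

*Comparing the two measures.* McKay [13] proved that, for odd $n$, the probability of balance is

$$\rho_n\sim(n/e)^{1/2}(2/\pi n)^{(n-1)/2}.$$

No value of the score vector $t=M\mathbf 1$ is more likely than zero. To see this, note that scores are even and sum to zero, so a nonzero score vector has some $t_i\ge2$ and $t_j\le-2$. Condition on $M_{ij}$, on the arcs avoiding $i$ and $j$, and on $M_{li}+M_{lj}$ for every other $l$. This fixes $t_i+t_j$ and all other scores, while $(t_i-t_j)/2-M_{ij}$ is a sum of independent signs. The value required of this sum is at least 1, so lowering it by 2 does not reduce its probability. The vector with entries $t_i-2,\ t_j+2$ is thus at least as likely, and we iterate.

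Two inequalities follow. First, suppose an event $E$ depends only on the arcs meeting a set of even size $s\le n/2$. Given those arcs, balance prescribes the scores of the remaining tournament. For large $n$, therefore,

$$\mathbb P_b(E)\le\frac{\rho_{n-s}}{\rho_n}\,\mathbb P(E)\le n^s\,\mathbb P(E).\tag{6}$$

Second, let $E_0$ be the event that all actions except possibly $1,2,3$ have score zero. It allows at most $n^2$ score vectors, so $\mathbb P(E_0)\le n^2\rho_n$. Hence every event $E$ satisfies

$$\mathbb P_b(E)\le n^2\,\mathbb P(E\mid E_0).\tag{7}$$

*Nonnegativity forces small entries.* We use two standard estimates [14, Theorems 4.4.5 and 4.6.1], each valid with $\mathbb P$-probability $1-Ce^{-cn}$. One is $\|M\|\le C\sqrt n$. The other is that an $(n-s)\times s$ matrix of independent signs, with $s=o(n)$, has least singular value at least $\sqrt n/2$. For a fixed set $A$ of size $s$, they imply

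$$\tfrac12\sqrt n\,\|x\|\le\|Mx\|\le C\sqrt n\,\|x\|\quad\text{for all }x\text{ supported on }A.$$

This event depends only on arcs meeting $A$. Take $s$ even and equal to a sufficiently small constant times $n/\log n$. By Eq. (6) and a union bound, the event holds for all such $A$ with $\mathbb P_b$-probability $1-o(1)$.

Following Candès, Romberg and Tao [15], split any vector $x$ into blocks $x_0,x_1,\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{l\ge1}\|x_l\|\le\|x\|_1/\sqrt s$. Applying the lower bound to $x_0$ and the upper bound to the other blocks gives

$$\|x\|\le C\left(\|Mx\|/\sqrt n+\|x\|_1/\sqrt s\right).$$

Suppose now that $Q\ge0$. Each column $x=Qe_j$ has $\|x\|_1=1$ and $\|Mx\|=\kappa\|x-e_j\|\le2$. Thus $\|x\|^2\le C\log n/n$, and the first identity in Eq. (4) yields

$$0\le Q_{ij}\le C\log n/n\quad\text{for all }i,j.\tag{8}$$

*Three random actions.* Write

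$$M=\begin{pmatrix}M_3&-B^T\\ B&M'\end{pmatrix},\qquad G=(\kappa I-M')^{-1},\qquad S=\kappa I-M_3+B^TGB,$$

where $M_3$ is $3\times3$. The upper left block of $Q$ is $\kappa S^{-1}$. Under Eq. (8), every unit vector $w\in\mathbb R^3$ therefore has $\|Sw\|\ge c\kappa n/\log n$.

Let $\Pi$ project $\mathbb R^3$ onto the plane orthogonal to $\mathbf 1$. This plane contains a unit vector $w$ with $Sw\perp\mathbf 1$. Since $\|\kappa I-M_3\|\le3$, we obtain for large $n$

$$\|\Pi B^TGB\Pi\|\ge c\sqrt n\,\log n.\tag{9}$$

We next bound the same quantity from above. Conditionally on $E_0$ and $M'$, the rows of $B$ are independent, and each is uniform among the sign vectors with a prescribed sum. The rows of $B\Pi$ are then independent, bounded and of mean zero.

Each entry of $\Pi B^TGB\Pi$ is a quadratic form in these rows. The identity $G+G^T=2\kappa G^TG$ gives $G_{ll}>0$ and $\|G\|_F^2=\operatorname{tr}G/\kappa$, where $\|\cdot\|_F$ is the Frobenius norm. So the diagonal terms of the form contribute at most $C\operatorname{tr}G$. The sum $Z$ of the other terms has $\mathbb EZ^2\le C\|G\|_F^2$.

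For a function of degree two in independent variables, each uniform on at most three values, hypercontractivity gives $\|Z\|_{L^q}\le3q\|Z\|_{L^2}$ for $q>2$ [16, Chapter 10]. Take $q=3\log n$, apply Markov's inequality, and then use Eq. (7). With $\mathbb P_b$-probability at least $1-9/n$,

$$\|\Pi B^TGB\Pi\|\le C(\operatorname{tr}G+\|G\|_F\log n).\tag{10}$$

Finally, $Q-(0\oplus\kappa G)$ has rank at most three and norm at most two. Under Eq. (8), this gives $\kappa\operatorname{tr}G\le\operatorname{tr}Q+6\le C\log n$. The right side of Eq. (10) is then at most $C\log^{3/2}n/\kappa=o(\sqrt n)$, contradicting Eq. (9). Result 2 follows.

### C. Cooperation-trap strategies in extremal games

A carefully designed game does much better than a typical one, but there is a limit.

**Result 3.** *(1) Every balanced game with $n$ actions has $\kappa_c>\kappa_0>\frac14n^{-(n-1)/4}$.*

*(2) As $n\to\infty$ through the odd integers, there are balanced games with $\kappa_c\le n^{-n/4}e^{o(n)}$.*

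For (1), note that $\prod_l\sigma_l^2$ is the sum of the $n$ principal minors of order $n-1$. Each is an odd square, so the product is at least $n$. By the arithmetic-geometric mean inequality, any $m-1$ of the $\sigma_l^2$ have product less than $e\,n^{m-1}$. Hence $\sigma>e^{-1/2}n^{(5-n)/4}$, and Result 1(4) gives the claim.

For (2) it suffices, by Result 1(4), to build a game with $\sigma\le n^{-n/4}e^{o(n)}$. We first find a game with a nearly maximal Pfaffian. We then add $o(n)$ actions so that the reciprocal of this Pfaffian essentially bounds $\sigma$.

Call a vector *neutral* if its entries sum to zero. Write $u\wedge v=uv^T-vu^T$, so that $(u\wedge v)x=(v\cdot x)u-(u\cdot x)v$. When actions are added, earlier vectors and matrices are padded with zeros. We use two elementary tools.

*Adding a pair.* Let $M$ be balanced, and let $b$ be a sign vector with sum $-1$. For two new actions $i,j$, put $\alpha=e_i-e_j$ and $\beta=b+e_j$. Both vectors are neutral, and $M\pm\alpha\wedge\beta$ is again a balanced game. Any vector on the old actions has an extension $x$ with prescribed values of $\alpha\cdot x$ and $\beta\cdot x$.

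*Normal form.* Let $M_o$ be a balanced matrix $M$ with one action $o$ deleted. Then $M=\sum M_{ij}(e_i-e_o)\wedge(e_j-e_o)$, summed over $i<j$ different from $o$. The skew normal form of the integer matrix $M_o$ [17] gives

$$M=\sum_ld_l\,f_l\wedge f'_l.\tag{11}$$

Here the $f_l,f'_l$ form a basis of the lattice of neutral integer vectors, the $d_l$ are positive integers, and $d_{l+1}$ divides $d_l$. Their product is $D=|\operatorname{Pf}M_o|$. If $d_k>1$, then $M_o$ has corank at least $2k$ modulo any prime dividing $d_k$.

**Step 1: a large Pfaffian with few factors.** *Let $N+1\equiv3\pmod4$ be a large prime, and let $k$ be the least odd integer with $k\ge N^{2/3}$. There is a balanced game of order $N+k$ with $D\ge N^{N/4}e^{-3\sqrt N}$ and $d_l=1$ for $l>k$.*

Delete one action from the Paley tournament of order $N+1$. The resulting matrix $H$ has row sums $\pm1$. The nonzero Paley eigenvalues are $\pm\mathrm i\sqrt{N+1}$ and all principal minors of order $N$ are equal, so $|\operatorname{Pf}H|=(N+1)^{N/4-1/2}$.

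Reverse each arc of $H$ independently with probability $\epsilon=N^{-1/2}$, and call the result $H'$. The Pfaffian is multilinear, so

$$\mathbb E|\operatorname{Pf}H'|\ge(1-2\epsilon)^{N/2}|\operatorname{Pf}H|\ge N^{N/4}e^{-2\sqrt N}.$$

Hadamard's inequality gives $|\operatorname{Pf}H'|\le N^{N/4}$ always. We exclude two bad events.

The first is that some action meets more than $k/2$ reversed arcs. Its probability is at most $N(2eN\epsilon/k)^{k/2}\le e^{-k}$.

The second is that $H'$ has corank $j\ge k$ modulo some prime. The $k$-th power of that prime divides $\det H'$, so the prime is odd and at most $N^{N/(2k)}$. Modulo this prime, $H'$ has an invertible principal submatrix of order $N-j$. The complementary $j\times j$ block is then determined by the entries outside it. For a fixed prime and a fixed block, this has probability at most $(1-\epsilon)^{j(j-1)/2}$. The total probability is at most

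$$N^{N/(2k)}\sum_{j\ge k}N^je^{-\epsilon j(j-1)/2}\le e^{-k}.$$

The bad events contribute at most $2e^{-k}N^{N/4}$ to the expectation. Some $H'$ therefore avoids both and has $|\operatorname{Pf}H'|\ge N^{N/4}e^{-3\sqrt N}$. Its row sums $t_i$ are odd, with $|t_i|\le k$.

To restore balance, add $k$ new actions and let old action $i$ beat $(k-t_i)/2$ of them. Deal these wins to the new actions in cyclic order. There are $Nk/2$ wins in all, so each new action is beaten exactly $N/2$ times. Any balanced tournament on the new actions now makes the whole game balanced.

Build this tournament from one action $o$ by adding $(k-1)/2$ pairs, with signs $\eta_1,\eta_2,\dots$. Each pair contributes a term of rank two, so $\operatorname{Pf}M_o$ has degree at most one in each $\eta_l$. Its part of top degree is $\operatorname{Pf}H'$ times the Pfaffian of the other $k-1$ new actions. The coefficient of $\prod_l\eta_l$ is thus an odd multiple of $\operatorname{Pf}H'$. This coefficient is the average of $\operatorname{Pf}M_o\prod_l\eta_l$ over all signs, so some choice gives $D\ge|\operatorname{Pf}H'|$. Modulo every prime, $M_o$ has corank less than $2k$. This proves Step 1.

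**Step 2: simulating large coefficients.** *Let $M$ be balanced. Let $u_1,v_1,\dots,u_r,v_r$ be neutral integer vectors with entries at most $L\ge2$ in absolute value, and put*

$$\widetilde M=M+256\sum_{t=1}^r u_t\wedge v_t.$$

*There is a balanced game $M^+$ with $O(r\log L)$ additional actions such that every vector $x$ has an extension $x^+$ with $M^+x^+=(\widetilde Mx,0)$.*

We first compute the vectors by a circuit. A gate $i$ carries a neutral vector $b_i$ with entries $0,\pm1$, and has some earlier gates $j\to i$ as inputs. Its value is

$$\ell_i=4\Big(b_i+\sum_{j\to i}\ell_j\Big).$$

A neutral integer vector $u$ has an even number of odd entries. So $u=b+2u'$ with $b$ as above, $u'$ neutral and integral, and $\|u'\|_\infty\le\lceil\|u\|_\infty/2\rceil$. Doing this twice gives $u=b+2b'+4u''$, that is,

$$16u=4(4b+4b'+4b'+16u'').$$

Four more gates therefore turn a circuit for $16u''$ into one for $16u$. Two gates suffice when $\|u\|_\infty\le1$. Hence $O(\log L)$ gates compute $16u$. Use disjoint circuits for the $2r$ vectors, and let $i_t,j_t$ be the gates with values $16u_t,16v_t$. Call two gates *linked* if one is an input of the other or if they form a pair $\{i_t,j_t\}$.

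Give each gate four new actions, and on them define the orthogonal vectors

$$h_0^i=(1,1,1,1),\quad h_1^i=(1,-1,1,-1),\quad h_2^i=(1,-1,-1,1),\quad h_3^i=(1,1,-1,-1).$$

The vector $b_i$ has an odd number of zeros. Let $\bar b_i$ have entries $\pm1$ at those positions, zeros elsewhere, and sum $-1$. Set

$$\phi_i=\tfrac14h_2^i-b_i-\sum_{j\to i}h_2^j,\qquad \psi_i=\tfrac14h_0^i+\tfrac12h_1^i+\bar b_i+\sum_{j<i,\ j\text{ not linked to }i}h_3^j,$$

$$M^+=M+\sum_i\left(h_1^i\wedge\phi_i+h_3^i\wedge\psi_i\right)+\sum_th_2^{i_t}\wedge h_2^{j_t}.\tag{12}$$

This is a tournament matrix, as we check block by block. Within a gate, the entries $12,13,14,23,24,34$ are $-1,1,1,1,-1,1$. Between a gate and the old actions, the block is the sign matrix $h_3^i\bar b_i^T-h_1^ib_i^T$. Between two gates there is exactly one term, an outer product of sign vectors. Every factor of a wedge in Eq. (12) is neutral, so $M^+$ is balanced.

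By induction along the circuit, $h_2^i-\ell_i$ is a linear combination of the $\phi_j$. Substituting in the last sum of Eq. (12) gives

$$M^+=\widetilde M+\sum_i(h_1^i+\chi_i)\wedge\phi_i+\sum_ih_3^i\wedge\psi_i,$$

where each $\chi_i$ lies in the span of the old coordinates and the $h_2^j$. Given $x$, choose the new coordinates in the following order:

- the $h_2^i\cdot x^+$, in circuit order, so that $\phi_i\cdot x^+=0$;
- the $h_1^i\cdot x^+$ so that $(h_1^i+\chi_i)\cdot x^+=0$;
- $h_3^i\cdot x^+=0$;
- the $h_0^i\cdot x^+$ so that $\psi_i\cdot x^+=0$.

Both sums then annihilate $x^+$. This proves Step 2.

**Step 3: multiplying the factors together.** Take the game $M$ of Step 1, and put $\lambda=256$. Below, $l$ and $j$ run from 1 to $k$. Choose integers $q_l$ such that

$$\theta_l\equiv1+\lambda^2q_l/d_l\quad\text{satisfies}\quad|\theta_l|\le\lambda^2/d_l.$$

The neutral lattice is a direct summand of $\mathbb Z^{N+k}$, so the basis in Eq. (11) has a dual system of integer vectors $f_l^*,f_l'^*$. They satisfy $Mf_l'^*=d_lf_l$ and $Mf_l^*=-d_lf_l'$.

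Let $y_l$ and $y'_l$ be the entrywise fractional parts of $f_l'^*/d_l$ and $-q_lf_l^*/d_l$. Then $u_l=My_l$ and $v_l=My'_l$ are neutral integer vectors with entries $O(N)$. Modulo $M\mathbb Z^{N+k}$, they equal $f_l$ and $q_lf'_l$. For any integer vector $w$, the number $(Mw)\cdot y_j=-w\cdot u_j$ is an integer. Consequently

$$u_l\cdot y_j=S_{lj},\qquad v_l\cdot y_j=\delta_{lj}\,q_l/d_l+T_{lj},\tag{13}$$

where $S$ and $T$ are integer matrices with entries $O(N^2)$. Since $S_{lj}=y_j^TMy_l$, the matrix $S$ is skew-symmetric.

Add $k$ pairs to obtain $M_1=M+\sum_l\alpha_l\wedge\beta_l$, and put $\beta_{k+1}=0$. Define

$$w_l=v_l-\lambda\sum_jT_{lj}\beta_j-\beta_{l+1},$$

$$\widetilde M=M_1-\lambda\sum_lu_l\wedge\beta_l-\lambda^2\sum_{l<j}S_{lj}\,\beta_l\wedge\beta_j+\lambda\sum_l\alpha_l\wedge w_l.\tag{14}$$

Set $\zeta_1=1$ and $\zeta_{l+1}=\theta_l\zeta_l/\lambda$. Let $x$ equal $\lambda\sum_j\zeta_jy_j$ on the old actions, and extend it so that $\alpha_l\cdot x=0$ and $\beta_l\cdot x=\zeta_l$. By Eq. (13), the four terms of Eq. (14) send $x$ to

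$$\sum_l\zeta_l(\lambda u_l+\alpha_l),\qquad -\lambda\sum_l\zeta_lu_l+\lambda^2\sum_{l,j}S_{lj}\zeta_j\beta_l,$$

$$-\lambda^2\sum_{l,j}S_{lj}\zeta_j\beta_l,\qquad \sum_l(\theta_l-1)\zeta_l\alpha_l-\lambda\sum_{l<k}\zeta_{l+1}\alpha_l .$$

Everything cancels except one term:

$$\widetilde Mx=\theta_k\zeta_k\alpha_k,\qquad|\theta_k\zeta_k|=\lambda^{1-k}\prod_l|\theta_l|\le\lambda^{k+1}/D.$$

Group the double sum in Eq. (14) by $l$. Then $\widetilde M-M_1$ is 256 times a sum of at most $3k$ wedges of neutral integer vectors with entries $O(N^3)$. Step 2 gives a balanced game $M^+$ of order $N+O(k\log N)$ and an extension $x^+$ with

$$\|M^+x^+\|\le\sqrt2\,\lambda^{k+1}/D.$$

Adding further pairs, with $\alpha\cdot x^+=\beta\cdot x^+=0$, brings the order to any larger odd $n$ and leaves this norm unchanged. The vector $\beta_1$ is neutral, has norm at most $\sqrt n$, and satisfies $\beta_1\cdot x^+=1$. So the component of $x^+$ orthogonal to $\mathbf 1$ has norm at least $n^{-1/2}$. The final game therefore has

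$$\sigma\le\sqrt{2n}\;256^{k+1}e^{3\sqrt N}N^{-N/4}.\tag{15}$$

Given a large odd $n$, take the largest prime $N+1\equiv3\pmod4$ with $N\le n-n^{3/4}$. This leaves room for all the added actions. The prime number theorem for arithmetic progressions, with its classical error term [18], gives $n-N=o(n/\log n)$. Equation (15) then reads $\sigma\le n^{-n/4}e^{o(n)}$, and Result 3 is proved.

## III. DISCUSSION

For $a>2$, additional actions can take the place of memory. Once $a>a_c$, one fixed lottery enforces fair and maximal cooperation. Player X need not observe Y or know the exact value of $a$, and Y need not be patient. By Result 3, the least number of actions for which some balanced game allows this at $a=2+\epsilon$ is

$$(4+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0^+).$$

No finite balanced game allows it for every $a>2$, and none allows it for $a<2$.

Bi and Zhou remarked that the proactive player seems unable to earn more than her opponent in RPS. Result 1 confirms this for memoryless strategies, and Result 2 shows that it fails in almost all large balanced games. In those games fairness is a choice made by X, since the same threshold opens the way to extortion.

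The thresholds also have a dynamical meaning. At $a=2$, small oscillations of the replicator dynamics around the uniform NE have angular frequencies $\sigma_l/n$. By Result 1(4), the slowest of these determines both thresholds up to polynomial factors in $n$. Games with a slow cycle are the ones in which a trap works close to $a=2$.

Result 2 is only an upper bound. We expect $n^{-1/2}$ to be the correct scale up to logarithms, but have not proved a matching lower bound for random games. We have also not classified the games with $a_c=\infty$. Besides the Paley games, they include the cyclic games $M=P-P^2+\cdots-P^{n-1}$, where $P$ is the cyclic shift, because there $Q(1)=(I+P)/2\ge0$. A complete list would identify exactly which balanced games can never be made perfectly cooperative without memory when $a\neq2$.
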